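# When Convergence Of The Mean ODE Implies Convergence In Probability Of Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $dy_t=\eta(t)(R(y_t)dt+\beta(t)dB_t)$ for confining vector fields $R$ all of whose trajectories approach the roots of $R$. Among regular schedules with infinite total step and vanishing noise, we find exactly those for which $y_t$ approaches the roots in probability, for every such field in every dimension. Either the classical condition $\int\eta^2\beta^2dt<\infty$ must fail, or the noise must vanish faster than every exponential in the time scale of the ODE. The remaining regular schedules include $\beta=1$, $\eta=t^{-\alpha}$ with $1/2<\alpha\le1$. For each of them, and each $k\ge1$, we construct a $C^k$ field on $\mathbb R^{8k+2}$ whose trajectories all converge, while with positive probability $y_t$ is far from the roots along a whole sequence of deterministic times.

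## 1 Introduction

The roots of a vector field $R$ on $\mathbb R^N$ can be sought with the SDE

$$dy_t=\eta(t)\big(R(y_t)dt+\beta(t)dB_t\big),\tag{1}$$

the continuous-time form of the Robbins–Monro procedure [13, 15]. Here $B$ is a Brownian motion and $\eta,\beta$ are positive $C^1$ functions on $[0,\infty)$. The classical requirements are

$$\int_0^\infty\eta(t)dt=\infty,\tag{2}$$

$$\int_0^\infty\eta^2(t)\beta^2(t)dt<\infty.\tag{3}$$

Feng and Liu [9] ask only for convergence in probability to $\mathcal A_R=\{y:R(y)=0\}$, and replace (3) by

$$\lim_{t\to\infty}\beta(t)\sqrt{\eta(t)}=0.\tag{4}$$

They state that (2) and (4) are necessary and sufficient, whether or not $R$ is a gradient. Without a gradient something must be assumed about the ODE $\dot y=R(y)$, since a stable periodic orbit can capture the process. The natural assumption is that the ODE itself finds the roots from every starting point.

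The known theory does not decide what happens under this assumption. The almost sure results locate the limit points in the chain recurrent set [1, 3]. That set can be much larger than $\mathcal A_R$, as a circle with a semistable equilibrium shows. Other results need a Lyapunov function [6, 13], uniform convergence of the limiting dynamics [2], or noise small enough for shadowing [1, 3]. Benaïm and Schreiber [4] proved that limits of occupation measures are invariant under the ODE (see [7] for an extension and [12] for rates). So excursions away from the roots are rare, but this says nothing about a prescribed time $t$. We therefore ask: *for which $(\eta,\beta)$ does convergence of every trajectory of the ODE force convergence in probability of $y_t$?*

The answer is not monotone in the size of the noise, and the classical steps are on the wrong side of it. Our main result is the negative half, Theorem 2. Condition (3) allows a dynamical system to keep time for ever with bounded error, and so to make its rare excursions at predictable times. The positive half is short and is included to complete the criterion. Building clocks into vector fields is an idea from analog computation [5], and noise-induced regular firing is known in physics at fixed noise level [14]. Here the clock has to work while it converges to an equilibrium, and the firing has to stop on every noiseless trajectory.

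We assume (2) and (4) throughout and use the time change of [8, 9]. Put $s(t)=\int_0^t\eta$, let $t(s)$ be its inverse, and let $v_s=y_{t(s)}$. With a new Brownian motion, again called $B$,

$$dv_s=R(v_s)ds+\sigma(s)dB_s,\qquad \sigma(s)=\beta(t(s))\sqrt{\eta(t(s))}.\tag{5}$$

Note that $\sigma^2ds=\eta^2\beta^2dt$. Let $\Phi_s$ be the flow of $R$. We call $R$ *admissible* if it is locally Lipschitz and, for some $c_0>0$ and $K\ge1$,

$$\langle y,R(y)\rangle\le-c_0|y|\quad\text{for }|y|\ge K,\tag{6}$$

$$\lim_{s\to\infty}\operatorname{dist}(\Phi_s(y),\mathcal A_R)=0\quad\text{for every }y.\tag{7}$$

We call the schedule *regular* if

$$\iota=\lim_{s\to\infty}-s\sigma'(s)/\sigma(s)\quad\text{exists in }[0,\infty].\tag{8}$$

The letters $c,C$ denote positive constants that may change from line to line.

## 2 Convergence To Roots

**Theorem 1** *Assume (2), (4) and (8), and let $k\ge1$ and $N\ge8k+2$. Then*

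$$\lim_{t\to\infty}P_{0,y}\big(\operatorname{dist}(y_t,\mathcal A_R)<\delta\big)=1\tag{9}$$

*for every admissible $R\in C^k(\mathbb R^N,\mathbb R^N)$, every $y$ and every $\delta>0$ if and only if either*

$$\int_0^\infty\eta^2(t)\beta^2(t)dt=\infty\tag{10}$$

*or*

$$\int_0^\infty e^{\lambda s(t)}\eta^2(t)\beta^2(t)dt<\infty\quad\text{for every }\lambda>0.\tag{11}$$

*The "if" part holds in every dimension and for every admissible $R$.*

For example, take $\beta=1$ and $\eta(t)=t^{-\alpha}$ for large $t$, with $0<\alpha\le1$. Convergence is then guaranteed exactly when $\alpha\le1/2$. The guarantee is lost throughout the classical range $1/2<\alpha\le1$, and it returns for $\eta(t)=1/(t\log t)$.

**Proof** If (10) fails then $\iota\ge1/2$, so $\sigma(s)=O(s^{-\mu'})$ for every $\mu'<1/2$. Necessity therefore follows from Theorem 2 below. We prove sufficiency in the next two subsections.

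Both use the $C^2$ function $\psi(y)=e^u-1-u-u^2/2$, where $u=(|y|-K)_+$. Let $\mathcal L_s$ be the generator of (5). When $N\sigma^2\le c_0$, condition (6) gives

$$\mathcal L_s\psi\le-\frac{c_0}2\Big(\psi+\frac{u^2}2\Big)+\frac{\sigma^2}2u\le-\frac{c_0}2\psi+C\sigma^4.\tag{12}$$

On bounded time intervals $\mathcal L_s\psi\le C(1+\psi)$. Hence $v$ does not explode, $E\psi(v_s)\to0$, and the laws of $v_s$ are tight. For large $a$ and any $a'>a$, the maximal inequality gives

$$P\Big(\sup_{a\le s\le a'}|v_s|\ge K+1\Big)\le C\Big(E\psi(v_a)+\int_a^{a'}\sigma^4ds\Big).\tag{13}$$

### 2.1 With Slowly Vanishing Noise

Assume (10). Then $\iota\le1/2$, so $|\sigma'/\sigma|\le C/s$ for large $s$. We compare $v$ with a copy that runs slightly ahead of it, using a coupling with a Girsanov shift in the manner of [11].

Fix $h,V>0$. For large $S$ choose $a<S$ with $\int_a^S\sigma^2=V$. Then $a\to\infty$ as $S\to\infty$, and $\int_a^{S+h}\sigma^4\to0$. By (13) we may replace $R$, during $[a,S+h]$, by a fixed bounded Lipschitz field that agrees with it on $\{|y|\le K+1\}$. This changes the laws of $v_S$ and $v_{S+h}$ by $o(1)$ in total variation.

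For $a\le s\le S$ put $g(s)=(h/V)\int_a^s\sigma^2$ and $\tilde v_s=v_{s+g(s)}$. There is a Brownian motion $W$ in the time-changed filtration such that

$$d\tilde v=(1+\dot g)R(\tilde v)ds+\tilde\sigma\,dW,\qquad\tilde\sigma(s)=\sigma(s+g(s))\sqrt{1+\dot g(s)}.$$

Define $Q$ by $Q_a=0$ and

$$dQ=-Q\,ds+(\dot g/\sigma)R(\tilde v)ds+(\tilde\sigma/\sigma-1)dW.$$

We have $\int_a^S\dot g^2/\sigma^2=h^2/V$, $\int_a^S\dot g^2\to0$ and $|\tilde\sigma/\sigma-1|\le C(h/s+\dot g)$. Itô's formula therefore gives

$$E|Q_S|^2+E\int_a^S|Q|^2ds\le Ch^2/V+o(1),$$

with $C$ independent of $V$. The process $\hat v=\tilde v-\sigma Q$ starts from $v_a$ and solves

$$d\hat v=R(\hat v)ds+\sigma(dW+\Gamma ds),\qquad\Gamma=\frac{R(\tilde v)-R(\hat v)}\sigma+\Big(1-\frac{\sigma'}\sigma\Big)Q.$$

In particular $|\Gamma|\le C|Q|$.

For an adapted drift $\Gamma$, the conditional law of $W+\int\Gamma ds$ given $v_a$ has mean relative entropy at most $\frac12E\int|\Gamma|^2ds$ with respect to Wiener measure [10]. By Pinsker's inequality, the laws of $\hat v_S$ and $v_S$ differ by at most $Ch/\sqrt V+o(1)$ in total variation. Also $v_{S+h}-\hat v_S=\sigma(S)Q_S\to0$ in probability. Since $V$ is arbitrary,

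$$Ef(v_{S+h})-Ef(v_S)\to0,\qquad\text{where }f=1\wedge\operatorname{dist}(\cdot,\mathcal A_R).$$

By tightness, (4) and Gronwall's inequality, $v_{S+h}-\Phi_h(v_S)\to0$ in probability. So every weak limit point $\pi$ of the laws of $v_S$ satisfies $\pi(f)=\pi(f\circ\Phi_h)$ for all $h$. Letting $h\to\infty$ and using (7), we get $\pi(f)=0$. This proves (9).

### 2.2 With Rapidly Vanishing Noise

Assume (11). This case is the shadowing argument of [1, 3].

By (12), $\psi(v_s)+C\int_s^\infty\sigma^4$ is eventually a nonnegative supermartingale, so $v$ is almost surely bounded. By Doob's inequality and the Borel–Cantelli lemma, almost surely

$$\sup_{0\le u\le1}\Big|\int_j^{j+u}\sigma dB\Big|=O(e^{-\lambda j})\quad\text{for every }\lambda.$$

Fix such a path. Take a globally Lipschitz field, with constant $L$ and flow $\tilde\Phi$, that agrees with $R$ within distance one of the path. Gronwall's inequality gives $\sup_{u\le1}|v_{j+u}-\tilde\Phi_u(v_j)|=O(e^{-\lambda j})$.

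For $\lambda>2L$ the points $\tilde\Phi_{-j}(v_j)$ therefore converge to some $y^*$, at rate $O(e^{(L-\lambda)j})$. Hence $v_s-\tilde\Phi_s(y^*)\to0$. The curve $\tilde\Phi_s(y^*)$ is eventually a trajectory of $R$, so (7) gives $\operatorname{dist}(v_s,\mathcal A_R)\to0$ almost surely. ∎

## 3 Failure Of Convergence

**Theorem 2** *Assume (2) and (3), assume that $\sigma(s)=O(s^{-\mu'})$ for every $\mu'<1/2$, and assume that (11) fails. Let $k\ge1$ and $N\ge8k+2$. There are an admissible $R\in C^k(\mathbb R^N,\mathbb R^N)$ with exactly three roots, a number $\delta>0$ and deterministic times $t_n\to\infty$ such that:*

*(a) every trajectory of $\dot y=R(y)$ converges to a root;*

*(b) for every $y\in\mathbb R^N$,*

$$P_{0,y}\big(\operatorname{dist}(y_{t_n},\mathcal A_R)\ge\delta\text{ for all }n\big)>0.$$

The field has four parts.

- A *clock* $z\in\mathbb C^d$ spirals into the origin, and the time can be read from its position.
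- A *hand* $x\in\mathbb C$ rests near $1$ or $-1$, and swings across when the clock tells it to.
- A *detector* $q\in\mathbb R$ is alternately contracted and amplified. The amplification recovers noise, but not the much smaller value left on a noiseless trajectory.
- A *switch* $\ell\in\mathbb R$ disconnects the hand for good if the detector finds nothing.

**Proof** Put $d=4k-1$, so that these variables span a space of dimension $8k+2$. Any further coordinates are given the drift $-y_i$ and play no role. Since $(2k-1)/d<1/2$, we can fix real numbers with

$$p>k,\qquad\nu>0,\qquad\varepsilon>1/d+2\nu,\qquad(2p-1)\varepsilon<\mu<1/2.$$

Put $b(\tau)=\tau^{-\varepsilon}$. Then $p\varepsilon<1/2$, $(p-1)\varepsilon<1/4$ and

$$s^{-\mu}=o\big(b(s)^{2p-1}\big)=o\big(b(s)^p\big).\tag{14}$$

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

### 3.1 The Clock

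*The radius.* Using (3), choose $2\le T_1<T_2<\dots\to\infty$ with $\int_{T_j}^\infty\sigma^2\le8^{-j}$. Put $\nu_0=\nu$, and for $j\ge1$ choose $\nu_j\in(0,\nu]$ with $T_{j+1}^{-\nu_j}\ge1/2$. Define

$$r(\tau)=\sum_{j\ge0}2^{-j}\tau^{-\nu_j},\qquad\tau\ge1.$$

Both $r$ and $|r'|$ decrease to zero, and $r(2\tau)\ge r(\tau)/2$. Termwise comparison gives

$$r\ge\tau^{-\nu},\qquad\nu\tau^{-1-\nu}\le|r'|\le r/\tau,\qquad|r^{(j)}|\le C_j\tau^{1-j}|r'|\quad(j\ge1).\tag{15}$$

Since $r\ge2^{-j-1}$ on $[T_j,T_{j+1}]$, we also have

$$\int_1^\infty\sigma^2(s)r(s)^{-2}ds<\infty.\tag{16}$$

Define $\rho$ on $(0,2]$ by $\rho(r(\tau))=|r'(\tau)|$. Extend it to a smooth positive function on $(0,\infty)$ with $\rho(u)=u$ for $u\ge3$. Put $G(z)=-\rho(|z|)z/|z|$ and $G(0)=0$.

Repeated differentiation and (15) give $|\rho^{(j)}(r(\tau))|\le C|r'|(\tau|r'|)^{-j}$. Hence

$$|D^jG(z)|\le C\tau^{-1+(j-1)\nu}\qquad\text{when }|z|=r(\tau),\ 1\le j\le k.\tag{17}$$

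These bounds tend to zero, so $G$ is $C^k$.

*The tube.* Let $\|\cdot\|$ denote distance to the nearest integer. Put $\omega_1=1$ and choose $\omega_2,\dots,\omega_d\in[0,1]$ with

$$\max_j\|n\omega_j\|\ge c\,n^{-(1+\nu)/(d-1)}\quad\text{for all }n\ge1.$$

This is possible for small $c$, because the choices excluded by a given $n$ have measure $(2c)^{d-1}n^{-1-\nu}$. Let $\Omega=\operatorname{diag}(\omega_j)$ and

$$\gamma(\tau)=d^{-1/2}r(\tau)\big(e^{i\omega_1\tau},\dots,e^{i\omega_d\tau}\big).$$

Then $\gamma'=i\Omega\gamma+G(\gamma)$. We claim that, for all $n\ge1$,

$$|\gamma(\tau+2\pi n)-\gamma(\tau)|\ge c\,\tau^{-1/d-2\nu}.$$

If $n\le\tau^{1-1/d}$, the left side is at least $c\,r(\tau)\max_j\|n\omega_j\|\ge c\tau^{-\nu-(1+\nu)/d}$. Otherwise it is at least

$$r(\tau)-r(\tau+\tau^{1-1/d})\ge\tau^{1-1/d}|r'(2\tau)|\ge c\tau^{-1/d-\nu}.$$

This proves the claim. Since $\varepsilon>1/d+2\nu$, for large $\tau_0$ the discs

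$$D_\tau=\{z:\ z_1\in e^{i\tau}(0,\infty),\ |z-\gamma(\tau)|<3b(\tau)\},\qquad\tau>\tau_0,$$

are pairwise disjoint. By (15), on $D_\tau$ we also have $|z_1|\ge c\,r(\tau)$ and $r(2\tau)\le|z|\le r(\tau/2)$.

The union $U$ of these discs is open. On $U$, the label $\tau=\tau(z)$ of the disc is a smooth branch of $\arg z_1$. Write $b=b(\tau(z))$ and

$$w(z)=(z-\gamma(\tau))/b.$$

We have $D^j\tau=O(r^{-j})$, $\gamma^{(j)}=O(r)$ and $b\le r$. So the derivatives of order $j\ge1$ of both $\tau$ and $w$ are $O(b^{-j})$.

**Lemma 1** *Let $\Psi(\tau,w,x,q',\ell')$ be smooth, with each derivative bounded for bounded $x$. Suppose that $\Psi=0$ when $|w|\ge2$ or $\tau\le\tau_0+1$, that $\partial_{q'}\Psi=0$ for large $|q'|$, and that $\partial_{\ell'}\Psi=0$ for large $|\ell'|$. Then $b^p\Psi(\tau,w,x,q/b,\ell/b)$, extended by zero to $z\notin U$, is $C^k$.*

**Proof** The set $\{z\in U:\tau\ge\tau_0+1,\ |w|\le2\}\cup\{0\}$ is compact, so the function is smooth where $z\ne0$. Its derivatives of order $j\le k$ are $O(b^{p-j})$, uniformly for bounded $x$. They tend to zero as $z\to0$, because then $\tau\to\infty$. ∎

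Put $\chi_0(\tau)=1-\chi(\tau-\tau_0)$. Put $\kappa=\chi_0(\tau)b^{p-1}\chi(|w|)$ on $U$, and $\kappa=0$ elsewhere. The clock is the $C^k$ field

$$F(z)=i\Omega z+G(z)-\kappa\,b\,w.\tag{18}$$

On $U$, its first component is $iz_1$ plus a real multiple of $z_1$. So $\dot\tau=1$ along its trajectories, and

$$\dot w=i\Omega w+\frac{G(z)-G(\gamma(\tau))}b+\frac\varepsilon\tau w-\kappa w.$$

By (17) there is $C_1$, independent of the large number $\tau_0$, such that

$$\frac d{ds}|w|\le(C_1/\tau-\kappa)|w|.\tag{19}$$

**Lemma 2** *Let $\tau_0$ be large. Every trajectory of $F$ converges to $0$. It either never meets $\{z\in U:|w|\le1,\ \tau\ge\tau_0+2\}$, or it eventually stays in $U$ and satisfies $w\to0$.*

**Proof** Let $U_*=\{z\in U:\tau\kappa\ge2C_1\}$. This set contains the set in the statement. While $\tau\kappa>C_1$, (19) shows that $|w|$ does not increase, and so $\tau\kappa$ does not decrease. Thus $U_*$ is forward invariant. In $U_*$ we have $\frac d{ds}|w|\le-C_1|w|/\tau$, so $w\to0$ and $z\to0$.

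In $U\setminus U_*$, the last term of (18) has norm at most

$$6C_1b/\tau\le\tfrac12|r'(2\tau)|\le\tfrac12\rho(|z|).$$

Outside $U$ that term vanishes. A trajectory that avoids $U_*$ therefore satisfies $\frac d{ds}|z|\le-\frac12\rho(|z|)$, and it converges to $0$. ∎

### 3.2 The Vector Field

Since (11) fails, there is $\lambda\ge1$ with $\int e^{\lambda s}\sigma^2ds=\infty$. So $\int_j^{j+1}\sigma^2\ge e^{-2\lambda j}$ for infinitely many integers $j$. Choose times $s_n$, with $s_1$ large and $s_{n+1}\ge4s_n^2$, and then times $s_n'$, such that

$$\int_{2s_n}^{2s_n+1}\sigma^2ds\ge e^{-4\lambda s_n},\qquad\int_{s_n}^{s_n'}b(s)^{p-1}ds=8\lambda s_n.\tag{20}$$

Since $0<(p-1)\varepsilon<1/4$, we have $9s_n\le s_n'\le s_n^2$.

Choose two smooth functions of $\tau$ whose derivatives of each order are bounded.

- The function $u(\tau)\in[-1,1]$ equals $1$ on each $[s_n+1,s_n']$. It equals $-1$ on each $[s_n'+1,s_{n+1}]$ and for $\tau\le s_1$.
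- The function $I(\tau)\in[0,1]$ equals $1$ on each $[s_n'-s_n,s_n'-3]$. It vanishes outside the intervals $[s_n'-s_n-1,s_n'-2]$.

Fix $\theta\in(0,1/2)$ with $p\theta^{p-1}\le1/4$. Put $m=\chi_0(\tau-1)\chi(2|w|)b^p$ on $U$. Every term containing $m$ is understood to vanish for $z\notin U$. The field $R$ is given by $\dot z=F(z)$ and

$$\dot x=(1-|x|^2)x+ix\Big[|\operatorname{Im}x|^p+m\,u(\tau)\,\chi(1-2\ell/b)\operatorname{Re}x\Big],\tag{21}$$

$$\dot q=-|q|^{p-1}q-20\lambda\,\chi(\tfrac32-\operatorname{Re}x)\,q+m\,\chi(|q|/b)\,q/b,\tag{22}$$

$$\dot\ell=-|\ell|^{p-1}\ell+m\Big[2\big(1-\chi(1+8\ell/b)\big)\big(1-I(\tau)\chi(8|q|/(\theta b))\big)-1\Big].\tag{23}$$

By Lemma 1 and $p>k$, the field $R$ is $C^k$. It satisfies $\langle y,R(y)\rangle\le C-c|y|^2$, and hence (6).

By Lemma 2 a root has $z=0$, where $m=0$. So there are exactly three roots, given by $z=0$, $q=\ell=0$ and $x\in\{0,1,-1\}$.

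### 3.3 Without Noise

We prove (a). Along any trajectory $z\to0$, so $m\to0$. Equations (22) and (23) then give $q\to0$ and $\ell\to0$.

If $x\equiv0$ there is nothing more to prove. Otherwise $|x|=1+O(e^{-s})$, and we write $\phi=\arg x$. Suppose that the term containing $m$ in (21) vanishes for all large times. Then $\dot\phi=|x|^p|\sin\phi|^p$ eventually, and $x$ converges to $1$ or $-1$. It remains to show that this term does eventually vanish.

By Lemma 2, either $m\equiv0$, or after a shift of time we have $\tau=s$ and $m=b^p$ for all large $s$. Consider the second case.

*The switch stays off.* Suppose that $\ell\le0$ at some such time. While $\ell\le0$, the ratio $L=\ell/b$ satisfies

$$\dot L=b^{p-1}(|L|^p-1)+\varepsilon L/s.$$

This is at most $-cb^{p-1}$ for $-3/4\le L\le0$. Since $\int b^{p-1}=\infty$, we get $L\le-1/2$ for all large $s$. Then $\chi(1-2\ell/b)=0$, as required.

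*The switch must go off.* Suppose instead that $\ell>0$ for all large $s$. On $[s_n/2,s_n]$ we have

$$\dot\phi=|\sin\phi|^p-b^p\cos\phi+O(e^{-s}).$$

For large $n$ this is negative when $\phi\in2\pi\mathbb Z$, and it is at least $cb^p$ on the arc $\{\cos\phi\le2/3\}$. So $\phi$ traverses that arc at most once during the interval, and it spends time $O(b(s_n)^{-p})=o(s_n)$ there. At all other times of the interval, $\operatorname{Re}x\ge1/2$.

By (22),

$$\frac d{ds}|q|\le\big(b^{p-1}-20\lambda\chi(\tfrac32-\operatorname{Re}x)\big)|q|.$$

Hence $|q(s_n)|\le\exp(-10\lambda s_n+o(s_n))$. By (20),

$$|q|\le\exp(-2\lambda s_n+o(s_n))\le\theta b/8\qquad\text{on }[s_n,s_n'].$$

On $[s_n'-s_n,s_n'-3]$, Eq. (23) now gives $\dot\ell\le-b^p$. The integral of $b^p$ over this interval is at least $(s_n-3)s_n^{-2p\varepsilon}$, which tends to infinity. This is impossible, since $\ell$ is positive and bounded.

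This proves (a), and with it (7).

### 3.4 With Noise

We prove (b). Let $n_0$ be large and put $s_*=s_{n_0}/2$. Consider the nonempty open set

$$\mathcal O=\{z\in U,\ |w|<\tfrac18,\ |\tau-s_*|<\tfrac14,\ |x+i|<s_*^{-1},\ |q|<1,\ b(s_*)<\ell<1\}.$$

By Girsanov's theorem, localized to a large ball, $P_{0,y}(v_{s_*}\in\mathcal O)>0$ for every $y$. By the Markov property it suffices to start from a point of $\mathcal O$ at time $s_*$, and to obtain the event in (b) with probability at least $1/2$.

All constants below are independent of $n_0$, $n$ and the sample path. Terms $o(1)$ are uniformly small when $n_0$ is large. In this subsection $b$ without an argument means $b(s)$.

**Step 1: three exceptional events.** First, let $d\zeta=-\zeta ds+\sigma dB$ with $\zeta_{s_*}=0$, and fix $\mu'\in(\mu,1/2)$. The supremum of $|\zeta|$ over $[j,j+1]$ has a Gaussian tail at scale $j^{-\mu'}$. Summing over $j$, we see that outside an event of probability $o(1)$,

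$$|\zeta_s|\le s^{-\mu}\qquad\text{for all }s\ge s_*.\tag{24}$$

Second, let $S$ be the first time at which $|w(z_s)|\ge1/2$ or $|\tau(z_s)-s|\ge1$. The function $\arg z_1$ is harmonic, and its derivative along $F$ is $1$. So $\tau(z_s)-s$ is a martingale up to $S$. Its quadratic variation is at most $C\int_{s_*}^\infty\sigma^2/r^2$, which is $o(1)$ by (16). Thus outside an event of probability $o(1)$,

$$|\tau(z_s)-s|\le1/2\qquad\text{up to time }S.\tag{25}$$

Third, let $W$ be the component of $B$ that drives $q$. Put $A_s=b(\tau(z_s))^{p-1}$ for $s<S$, and $A_s=b^{p-1}$ afterwards. The process $A$ is determined by the noise of the clock, and $A_s\ge\frac34b^{p-1}$. For $n\ge n_0$ let $J_n=[2s_n,s_n'-s_n-2]$, and on $J_n$ solve

$$d\hat q=(A_s\hat q-|\hat q|^{p-1}\hat q)ds+\sigma dW,\qquad\hat q_{2s_n}=q_{2s_n}.$$

Let $\mathcal E_n$ be the event that $|\hat q|\le\theta b$ throughout $J_n$. We claim that $P(\mathcal E_n)\le e^{-s_n}$.

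Write $\int_{2s_n}^{2s_n+1}\sigma dW=\Sigma Z$, where $Z$ is standard normal and $\Sigma\ge e^{-2\lambda s_n}$ by (20). Condition on the past up to time $2s_n$, on the noise of the clock, and on the part of $W$ independent of $Z$. Increasing $Z$ by $\Delta>0$ adds to the equation a nonnegative forcing, supported in $[2s_n,2s_n+1]$, of integral $\Delta\Sigma$.

Suppose that $\mathcal E_n$ occurs for both values of $Z$. The difference of the two solutions then solves a linear equation with this forcing and with growth rate at least

$$A_s-p(\theta b)^{p-1}\ge\tfrac12b^{p-1}.$$

By (20), at the end of $J_n$ the difference is at least $\Delta\Sigma\exp(4\lambda s_n-o(s_n))$. It is also at most $1$, so $\Delta\le e^{-s_n}$. The values of $Z$ giving $\mathcal E_n$ therefore lie in an interval of length $e^{-s_n}$, which proves the claim.

Thus, with probability $1-o(1)$, (24) and (25) hold and no $\mathcal E_n$ occurs. Fix such a path. The rest of the argument is deterministic.

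**Step 2: the clock keeps time.** Put $\bar v=v-\zeta=(\bar z,\bar x,\bar q,\bar\ell)$. This is a $C^1$ curve with derivative $R(v)+\zeta$. By (6) and (24) it stays in a fixed ball, and so

$$\dot{\bar v}=R(\bar v)+O(s^{-\mu}).$$

Since $R$ is Lipschitz on that ball, bars may be added to or removed from individual arguments of $R$ at a cost of $O(s^{-\mu})$.

Before $S$, the bounds on $Dw$ and $D\tau$ show that $\bar z\in U$, and that $w$ and $\tau$ differ by $o(1)$ between $z$ and $\bar z$. Whenever $|w(\bar z)|=1/4$, (19) and (14) give

$$\frac d{ds}|w(\bar z)|\le-cb^{p-1}+O(s^{-\mu}/b)<0.$$

Hence $|w(z)|\le1/4+o(1)$. Together with (25), this shows that $S=\infty$. In particular $m=b^p(1+O(1/s))$ at all times.

**Step 3: the hand follows the clock.** Let $S'$ be the first time at which $\bar\ell\le b/4$. In Steps 3 and 4 we work up to time $S'$, so that $\ell>0$. Eq. (21) gives $|\bar x|=1+O(s^{-\mu})$, and $\phi=\arg\bar x$ satisfies

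$$\dot\phi=|\sin\phi|^p+u(\tau(z_s))\,b^p\cos\phi+O(s^{-\mu}).\tag{26}$$

Let $\phi_*(s)\in(0,\pi/2)$ solve $\sin^p\phi_*=b^p\cos\phi_*$. Then $\phi_*\sim b$ and $\dot\phi_*=O(1/s)$.

Suppose that $u=1$ during $[a,a']$ and that $\phi(a)\in[-2,2]$. We claim that

$$|\phi(s)-(\pi-\phi_*(s))|\le b^p\qquad\text{for }a+\sqrt a\le s\le a'.\tag{27}$$

The function $|\sin\phi|^p+b^p\cos\phi$ is at least $cb^p$ on $[-2,2]$, and it is decreasing on $[\pi/2,\pi]$. Its slope is at most $-cb^{p-1}$ on $[\pi-2b,\pi-b/2]$. So on $[-2,\pi]$, outside the band (27), it points towards the band and has size at least $cb^{2p-1}$. By (14) this dominates both the error in (26) and the motion of the band. The band is therefore reached within time $O(b(a)^{1-2p})=o(\sqrt a)$, and it is not left. This proves (27).

Adding $\pi$ to $\phi$ reverses the role of $u$. So when $u=-1$ the same statement holds with the band centred at $-\phi_*$ modulo $2\pi$.

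We have $u=1$ during $[s_n+2,s_n'-1]$. We have $u=-1$ during $[s_n'+2,s_{n+1}-1]$ and during $[s_*,s_{n_0}-1]$. Across each gap of length $3$ between these intervals, $\phi$ starts in a band and moves by $O(b^p)$, by (26). Starting from $\phi(s_*)=-\pi/2+o(1)$, induction over the intervals gives, for every $n\ge n_0$,

$$\phi(s_n+2)=-\phi_*(s_n)+O(b(s_n)^p)\pmod{2\pi},\tag{28}$$

$$\operatorname{Re}x_s\le-1/2\qquad\text{for }2s_n\le s\le s_n'-1.\tag{29}$$

**Step 4: the switch stays on.** Suppose that $I(\tau(z_s))>0$ at some time $s\le S'$. Then $s_n'-s_n-2\le s\le s_n'-1$ for some $n\ge n_0$.

If $|q|<\theta b$ held throughout $J_n$, then (22) and (29) would give $q=\hat q$ there, and $\mathcal E_n$ would occur. So $|q|\ge\theta b$ at some time in $J_n$. Up to time $s$, whenever $|\bar q|=\theta b/2$, (22) and (29) give

$$\frac d{ds}|\bar q|\ge cb^p-O(s^{-\mu})>0.$$

Since $b$ decreases, $|\bar q|\ge\theta b/2$ persists up to time $s$. In particular $|q_s|\ge\theta b(\tau(z_s))/4$.

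It follows that the product $I(\tau)\chi(8|q|/(\theta b(\tau)))$ vanishes at all times up to $S'$. If $S'$ were finite, (23) would give

$$\dot{\bar\ell}=(1-4^{-p}+o(1))b^p>0\qquad\text{at time }S'.$$

But $\bar\ell$ reaches the decreasing curve $b/4$ from above at that time. Hence $S'=\infty$, and (26), (28) and (29) hold without restriction.

**Step 5: the swings occur at deterministic times.** Put $b_n=b(s_n)$ and define the deterministic quantities

$$f_n(\varphi)=|\sin\varphi|^p+b_n^p\cos\varphi,\qquad\Theta_n(\varphi)=\int_{-\phi_*(s_n)}^{\varphi}\frac{d\varphi'}{f_n(\varphi')},\qquad\hat s_n=s_n+\Theta_n(\pi/2).$$

On $[-2,2]$ we have $f_n(\varphi)\ge c(|\varphi|+b_n)^p$. Hence $\Theta_n(\pi/2)=O(b_n^{1-p})=o(\sqrt{s_n})$. Taking the branch of $\phi$ given by (28), we also have $\Theta_n(\phi(s_n+2))=O(1)$.

During $[s_n+2,s_n+\sqrt{s_n}]$, Eq. (26) reads $\dot\phi=f_n(\phi)+O(s_n^{-\mu})$. So, until $\phi$ reaches $\pi/2$,

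$$\frac d{ds}\Theta_n(\phi)=1+O(s_n^{-\mu}b_n^{-p}).$$

The accumulated error is $O(s_n^{-\mu}b_n^{1-2p})$, which is $o(1)$ by (14). Therefore $\phi$ reaches $\pi/2$ at a time within a fixed distance $C_2$ of $\hat s_n$.

By (26), $|\frac d{ds}\sin\phi|\le|\sin\phi|+o(1)$. Gronwall's inequality, applied forwards or backwards from that time, gives $|\sin\phi(\hat s_n)|\ge e^{-C_2}-o(1)$. For $n_0$ large we conclude that

$$|\operatorname{Im}x_{\hat s_n}|\ge\delta:=e^{-C_2}/2\qquad\text{for all }n\ge n_0.$$

Every root has $\operatorname{Im}x=0$. So (b) holds for the times $t_n=t(\hat s_n)$, $n\ge n_0$. ∎

## 4 Discussion

For regular schedules satisfying (2) and (4), we have determined when convergence of the mean ODE guarantees convergence in probability in all dimensions. The criterion has a simple meaning. The integral in (3) measures how far the noise can shift the process in time. If it diverges, the process forgets when it is due to leave the roots. If (11) holds, the noise is so small that the process follows a true trajectory. In between, the noise is large enough to be detected and small enough to leave a clock intact.

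In particular, conditions (2) and (4) of [9] are not sufficient without a gradient, even when every trajectory converges to one of three roots. Adding the classical condition (3) does not restore convergence.

The field in Theorem 2 depends on the schedule, and its dimension grows with $k$. We have not determined the criterion in dimensions $2$ to $9$, for $C^\infty$ or analytic fields, or for all schedules without (8). We have treated the diffusion (1) only, and not the discrete recursion.
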